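\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Cooperation Bound for Relay Channels
with Orthogonal Receiver Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work concerns the finite-alphabet relay channel with orthogonal receiver
components and a cooperation facilitator (CF), a node that sees both channel
outputs and sends a common message of rate $C_{CF}$ to the relay and the
decoder. Kosut, Effros, and Langberg extended the
partial-decode-forward/compress-forward lower bound to this network using two
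nested covering arguments and random binning. We give a shorter, self-contained
proof of the full bound, with no compression codebook, no covering lemma, and no
separate bins. Each candidate description is assigned one exponential random
number, and these numbers select a description. The CF sends the first digits of
the selected number, and the relay sends the next ones. We also shorten the
proof of the accompanying infinite-slope theorem. Under that theorem's
non-factorization condition, an explicit perturbation improves the starting
no-cooperation rate by at least a constant times $\sqrt{C_{CF}}$ when $C_{CF}$
is small.
\end{abstract}

\section{Introduction}

A link of very small capacity can be worth far more to a network than the bits
it carries. The cooperation facilitator (CF) model makes this precise. For a
large class of multiple-access channels (MACs), a CF that coordinates the
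transmitters at rate $C_{CF}$ raises the sum-capacity with infinite slope at
$C_{CF}=0$~\cite{NEL}.

Kosut, Effros, and Langberg~\cite{KEL} showed that the same effect can occur in
the relay channel with orthogonal receiver components. Their main achievability
result~\cite[Thm.~1]{KEL} extends the partial-decode-forward/compress-forward
bound of Cover and El~Gamal~\cite{CE} by letting the relay's description $V$
depend on signals that only the CF knows. From it they derive a sufficient
condition for an infinite-slope improvement~\cite[Thm.~2]{KEL}. This paper gives
simpler proofs of both theorems. We do not revisit the other results
of~\cite{KEL}.

The proof in~\cite{KEL} is the only earlier proof of the bound that we know. It
builds a compression codebook for every possible CF message. A first covering
step picks a codeword from each codebook. One then shows that most of these
picks succeed and that each is uniform on a typical set, so that a second
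covering step can choose among them. The chosen codeword is then binned at
random.

We replace this construction by one exponential random number per candidate
description. The numbers select a description that has \emph{exactly} the
desired distribution, so nothing needs to be covered. The digits of the selected
number then serve as both link messages. All that the analysis needs about these
numbers is Lemma~\ref{lemma:race}, which amounts to one integral and the fact
that the exponential density is at most one. The rest is the packing analysis of
an ordinary superposition code, which~\cite{KEL} also requires.

Selection by exponential random numbers is a known device, called an exponential
race or the Gumbel-max trick; see~\cite{Maddison}. Li and El~Gamal~\cite{LE}
applied it to coding theorems, and Li and Anantharam~\cite{LA} used it, through
their Poisson matching lemma, in place of covering and packing. Closest in method
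is the work of Liu and Li~\cite{LL}, who treat relay channels without a CF by
means of a general network theorem built on that lemma. Their theorem, or that
of Lee and Chung~\cite{LC}, might also be specialized to the present network,
but the work would then lie in the cited result. We use none of these results.
Our relay recovers a description from side information and a short index, as in
Wyner--Ziv coding~\cite{WZ} and the sampling protocol of Braverman and
Rao~\cite{BR}. The idea that part of such an index can be fixed in advance
rather than sent appears in~\cite{YAG}. What we add is the use of a single
number as both selector and index, and its application to this network.

Section~\ref{sec:problem} defines the model. Section~\ref{sec:relay} states the
two theorems and explains the arguments. The proofs are in the appendices.

\section{Problem Setup}\label{sec:problem}

\emph{Notation}: All alphabets are finite and logarithms are base~2. We write
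$x^n=(x_1,\ldots,x_n)$, and $p(x^n)$ and $p(v^n|x^n)$ for product distributions.
Relative entropy is $D(\cdot\|\cdot)$, and $\mathrm{Exp}(1)$ is the distribution
with density $e^{-t}$, $t\ge0$. Throughout, $S$ abbreviates the tuple
$(U,X,Y_1,Y_r)$.

The network consists of a memoryless broadcast channel $p(y_1,y_r|x)$, a CF link
of capacity $C_{CF}\ge0$, and a relay link of capacity $C_0\ge0$. An $(n,R)$
code carries a message $M$, uniform on a set of size at least $2^{nR}$, by means
of
\begin{itemize}
\item an encoder that maps $M$ to $X^n$,
\item a CF that maps $(Y_1^n,Y_r^n)$ to
$K\in\{0,\ldots,\lfloor2^{nC_{CF}}\rfloor-1\}$,
\item a relay that maps $(Y_r^n,K)$ to
$J\in\{0,\ldots,\lfloor2^{nC_0}\rfloor-1\}$,
\item a decoder that maps $(Y_1^n,K,J)$ to an estimate $\hat M$.
\end{itemize}
With the channel and $C_0$ held fixed, $C(C_{CF})$ denotes the supremum of the
rates $R$ that admit $(n,R)$ codes with $P(\hat M\ne M)\to0$. As usual, an
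achievability claim with non-strict inequalities on $R$ means that
$C(C_{CF})\ge R$, and we state it in that form.

\section{Relay Channel with Orthogonal Receiver Components}\label{sec:relay}

\subsection{Main Achievability Result}

\begin{theorem}[{\cite[Thm.~1]{KEL}}]\label{thm:ach}
Suppose that, for some distribution
$p(u,x)\,p(y_1,y_r|x)\,p(v|u,x,y_1,y_r)$,
\begin{align}
R&\le I(U;Y_r)+\min\{I(X;Y_1,Y_r|U),\,I(X;Y_1,V|U)\},\label{c1}\\
R&\le\min\{I(U;Y_1),I(U;Y_r)\}+I(X;Y_1|U)
   +I(V;X,Y_1|U)-I(Y_r;V|U)+C_0,\label{c2}\\
C_{CF}&\ge I(X,Y_1;V|U,Y_r).\label{c3}
\end{align}
Then $C(C_{CF})\ge R$.
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:ach}. It covers equality in \eqref{c3},
including the case $C_{CF}=0$.
\end{IEEEproof}

\begin{remark}
Informally, the scheme is a count of binary digits. The CF decodes the message,
so it knows $S^n$, and it selects a description $V^n$. The number attached to
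that description is about $2^{-nH(V|S)}$, so its first $nH(V|S)$ digits are
zeros, which nobody needs to send. The CF sends the next $nC_{CF}$ digits. By
\eqref{c3}, the relay now knows at least $nH(V|U,Y_r)$ digits, enough to
identify $V^n$ among its own candidates. It looks up the number and sends $nC_0$
further digits. By \eqref{c2}, the decoder then has enough digits to reject
every other description that a wrong message could offer. Condition \eqref{c1}
ensures that the CF can decode in the first place, and that no wrong message
fits the true description.
\end{remark}

\subsection{Sufficient Conditions for Infinite Slope}

If $p(v|s)=p(v|u,y_r)$, then \eqref{c3} holds with $C_{CF}=0$, and
\eqref{c1}--\eqref{c2} are equivalent to the bound of~\cite{CE} in the form
given in~\cite{EGN}:
\begin{align}
R&\le I(U;Y_r)+I(X;Y_1,V|U),\label{p1}\\
R&\le\min\{I(U;Y_1),I(U;Y_r)\}+I(X;Y_1|U)+C_0-I(Y_r;V|U,X,Y_1).\label{p2}
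\end{align}
The next theorem gives a condition under which cooperation improves such a rate
with infinite slope.

\begin{theorem}[{cf.~\cite[Thm.~2]{KEL}}]\label{thm:slope}
Let $R$ satisfy \eqref{p1}--\eqref{p2} for a distribution
$p(u,x)\,p(y_1,y_r|x)\,p(v|u,y_r)$. Suppose that no $\lambda\in[0,1]$ and real
function $\gamma$ satisfy
\begin{equation}\label{factor}
p(v|u,x,y_1)=\frac{p(v|u,y_1)^\lambda\,p(v|u,y_r)^{1-\lambda}}
{\gamma(u,x,y_1,y_r)}
\quad\text{whenever }p(u,x,y_1,y_r,v)>0.
\end{equation}
Then there is a $\sigma>0$ such that, for all sufficiently small $C_{CF}>0$,
\begin{equation}\label{sqrt}
C(C_{CF})\ge R+\sigma\sqrt{C_{CF}\ln2}-C_{CF}.
\end{equation}
In particular, $(C(C_{CF})-R)/C_{CF}\to\infty$ as $C_{CF}\to0$.
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:slope}.
\end{IEEEproof}

\begin{remark}
The plan of perturbing the distribution of $V$, and the two log-ratios that
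govern the perturbation, come from~\cite{KEL}. There, a good direction is shown
to exist by differentiation and a minimax argument. Here the direction is the
point of a line segment nearest the origin, and one identity bounds both its
cost and its benefit. The statement in~\cite{KEL} also assumes that
$I(X;Y_1,V|U)<I(X;Y_1,Y_r|U)$; the proof shows that this follows from the other
hypothesis. Gains of order $\sqrt{C_{CF}}$ were found earlier for the Gaussian
MAC~\cite{NEL}. As in~\cite{KEL}, the gain is measured from $R$, so it gives
$C'(0)=\infty$ when $R=C(0)$.
\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

We use ordinary weak typicality. A tuple of sequences is \emph{typical} if each
of its sub-tuples $z^n$ satisfies $|\frac1n\log p(z^n)+H(Z)|\le\eps$. Three
standard facts follow, for disjoint tuples of variables $Z,G,O$.
\begin{itemize}
\item[(a)] If $(z^n,g^n)$ is typical, then
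$|\frac1n\log p(z^n|g^n)+H(Z|G)|\le2\eps$.
\item[(b)] Hence, for each $g^n$, at most $2^{n(H(Z|G)+2\eps)}$ sequences $z^n$
make $(z^n,g^n)$ typical.
\item[(c)] For fixed $(g^n,o^n)$ and $Z^n\sim p(\cdot|g^n)$, the tuple
$(Z^n,g^n,o^n)$ is typical with probability at most $2^{-n(I(Z;O|G)-4\eps)}$. To
see this, count the possible $z^n$ by (b) applied to $(g^n,o^n)$, and bound the
probability of each by (a).
\end{itemize}

The only other tool is the following lemma, whose first part is classical.

\begin{lemma}\label{lemma:race}
Let $\pi$ be a distribution on a finite set $\calW$, let $T_w$, $w\in\calW$, be
independent $\mathrm{Exp}(1)$ variables, and let $W$ minimize $T_w/\pi(w)$ over
the support of $\pi$. Then
\begin{enumerate}
\item $W\sim\pi$ and $T_W/\pi(W)\sim\mathrm{Exp}(1)$;
\item for every fixed $\calL\subseteq\calW$ and real $N>0$,
\[
P\big(\lfloor NT_w\rfloor=\lfloor NT_W\rfloor
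\text{ for some }w\in\calL\setminus\{W\}\big)\le|\calL|/N.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part 1 holds because, for $t\ge0$,
\[
P\big(W=w,\ T_W/\pi(W)>t\big)
=\int_t^\infty\pi(w)e^{-\pi(w)\tau}\prod_{w'\ne w}e^{-\pi(w')\tau}\,d\tau
=\pi(w)e^{-t}.
\]
For part 2, fix $w\in\calL$. If $\pi(w)=1$, then $W=w$ always. Otherwise let
$W'$ be the minimizer with $w$ left out, so that $W=W'$ whenever $W\ne w$. The
variable $T_w$ is independent of $T_{W'}$ and has density at most one. Hence
$P(\lfloor NT_w\rfloor=\lfloor NT_{W'}\rfloor)\le1/N$. Now sum over $w$.
\end{IEEEproof}

\emph{Parameters:} Let $I_0=I(X,Y_1;V|U,Y_r)=H(V|U,Y_r)-H(V|S)$. We may assume
that $I_0=0$ or $I_0<C_{CF}$. Indeed, if $I_0=C_{CF}>0$, replace $p(v|s)$ by
$(1-\theta)p(v|s)+\theta p(v|u,y_r)$. By convexity this lowers $I_0$ to at most
$(1-\theta)C_{CF}$, and the bounds \eqref{c1}--\eqref{c2} converge to their
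original values as $\theta\to0$. We may also assume that $R>0$. Fix $\eps>0$,
with $5\eps<C_{CF}-I_0$ if $I_0>0$, and let $n$ be large.

Since $I(V;X,Y_1|U)-I(Y_r;V|U)=H(V|U,Y_r)-H(V|U,X,Y_1)$, conditions \eqref{c2}
and \eqref{c3} give
\begin{equation}\label{lam}
R\le\min\{I(U;Y_1),I(U;Y_r)\}+I(X;Y_1|U)+\Lambda,
\end{equation}
where $\Lambda=C_0+C_{CF}+H(V|S)-H(V|U,X,Y_1)$. Put $R_a=\min\{R,I(U;Y_r)\}$ and
$R_b=R-R_a$, and set
\[
L_a=\lceil2^{n(R_a-10\eps)}\rceil,\qquad
L_b=\lceil2^{n(R_b-10\eps)}\rceil,\qquad
N=2^{n(H(V|S)+C_{CF}-3\eps)},\qquad
N_0=\lfloor2^{nC_0}\rfloor.
\]

\emph{Codebook generation:} Messages are pairs $(a,b)$ with $1\le a\le L_a$ and
$1\le b\le L_b$.
\begin{itemize}
\item Draw independent words $u^n(a)\sim p(u^n)$ and, given these, independent
words $x^n(a,b)\sim p(x^n|u^n(a))$.
\item Independently of the words, draw i.i.d.\ numbers $T_w\sim\mathrm{Exp}(1)$,
one for every pair $w=(a,v^n)$ with $v^n\in\mathcal V^n$.
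\end{itemize}
Given $a$ and $s^n$, let $w(a,s^n)$ be the pair $(a,v^n)$ that minimizes
$T_{(a,v^n)}/p(v^n|s^n)$ over the support of $p(\cdot|s^n)$. The two blocks of
digits of $T_w$ are
\[
k(w)=\lfloor NT_w\rfloor,\qquad
j(w)=\lfloor N_0NT_w\rfloor-N_0\,k(w)\in\{0,\ldots,N_0-1\}.
\]

\emph{Encoding:} The word for message $(a,b)$ is $x^n(a,b)$.

\emph{CF coding:} Find the unique $(a,b)$ for which
$s^n=(u^n(a),x^n(a,b),y_1^n,y_r^n)$ is typical. Send $K=k(w(a,s^n))$.

\emph{Relay coding:} Find the unique $a$ for which $(u^n(a),y_r^n)$ is typical.
If $I_0>0$, find the unique $w=(a,v^n)$ with $(u^n(a),y_r^n,v^n)$ typical and
$k(w)=K$. If $I_0=0$, then $p(v^n|s^n)=p(v^n|u^n,y_r^n)$ whenever $p(s^n)>0$, so
the relay computes $w=w(a,s^n)$ by itself. Send $J=j(w)$.

\emph{Decoding:} Output the unique $(a,b)$ for which some $w=(a,v^n)$ has
$(u^n(a),x^n(a,b),y_1^n,v^n)$ typical and $(k(w),j(w))=(K,J)$.

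A node whose search fails, or whose output is out of range, uses a fixed default
output.

\emph{Error analysis:} Fix the transmitted message $(a,b)$. Define
\[
S^n=(u^n(a),x^n(a,b),Y_1^n,Y_r^n),\qquad W=(a,V^n)=w(a,S^n),
\]
whether or not any node decodes correctly. Define also the lists
\begin{align*}
\calL_r&=\{(a,v^n):(u^n(a),Y_r^n,v^n)\text{ is typical}\},\\
\calL_d&=\{(a',v^n):(u^n(a'),x^n(a',b'),Y_1^n,v^n)
\text{ is typical for some $b'$ with }(a',b')\ne(a,b)\}.
\end{align*}
The words and channel outputs determine $S^n$, $\calL_r$, and $\calL_d$, and
they are independent of the numbers $T_w$. We may therefore condition on them
and apply Lemma~\ref{lemma:race} with $\pi(a',v^n)=1\{a'=a\}\,p(v^n|S^n)$.
Consider four events:
\begin{itemize}
\item[$\calE_1$:] $(S^n,V^n)$ is not typical, or $T_W>n\,p(V^n|S^n)$.
\item[$\calE_2$:] For some $a'\ne a$ or $b'\ne b$, one of the following tuples
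is typical:
\[
(u^n(a'),Y_r^n),\qquad (u^n(a),x^n(a,b'),Y_1^n,Y_r^n),\qquad
(u^n(a),x^n(a,b'),Y_1^n,V^n).
\]
\item[$\calE_3$:] $I_0>0$, and $\lfloor NT_w\rfloor=\lfloor NT_W\rfloor$ for
some $w\in\calL_r\setminus\{W\}$.
\item[$\calE_4$:] $\lfloor N_0NT_w\rfloor=\lfloor N_0NT_W\rfloor$ for some
$w\in\calL_d\setminus\{W\}$.
\end{itemize}

Suppose that none occurs. Then the relay finds $a$ and the CF finds $(a,b)$. The
CF's message is in range, because (a) gives
\[
k(W)\le Nn\,p(V^n|S^n)\le n2^{n(C_{CF}-\eps)}<\lfloor2^{nC_{CF}}\rfloor.
\]
The relay thus finds $W$, and the true message passes the decoder's test. A
wrong message $(a',b')$ could pass only through some $w\in\calL_d$ with the same
digits as $W$. As $\calE_4$ does not occur, this forces $w=W$. Then $a'=a$,
$b'\ne b$, and the third tuple in $\calE_2$ is typical, a contradiction. So the
decoder is correct, and it remains to bound the four probabilities.

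By part 1 of the lemma, $(S^n,V^n)$ is exactly i.i.d.\ with distribution
$p(s,v)$, and $P(T_W>n\,p(V^n|S^n))=e^{-n}$. The law of large numbers gives
$P(\calE_1)\to0$.

The word $u^n(a')$ is independent of $Y_r^n$. Given $u^n(a)$, the word
$x^n(a,b')$ is independent of $S^n$ and the numbers $T_w$, and hence of
$(S^n,V^n)$. Also $R_a\le I(U;Y_r)$, and \eqref{c1} gives
$R_b\le\min\{I(X;Y_1,Y_r|U),I(X;Y_1,V|U)\}$. So (c), summed over the $L_a-1$
values of $a'$ and the $L_b-1$ values of $b'$, yields
$P(\calE_2)\le3\cdot2^{-6n\eps}$.

If $I_0>0$, part 2 of the lemma and (b) give
\[
P(\calE_3)\le2^{n(H(V|U,Y_r)+2\eps)}/N=2^{n(I_0-C_{CF}+5\eps)}\to0.
\]

Finally, by (c), the expected number of wrong messages $(a',b')$ with
$(u^n(a'),x^n(a',b'),Y_1^n)$ typical is at most
\[
(L_b-1)\,2^{-n(I(X;Y_1|U)-4\eps)}+(L_a-1)L_b\,2^{-n(I(U,X;Y_1)-4\eps)}.
\]
Each term is at most $2^{n(\Lambda-6\eps)}$ by \eqref{lam}. For the first,
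either $R_b=0$ and the term vanishes, or
$R_b=R-I(U;Y_r)\le I(X;Y_1|U)+\Lambda$. For the second, $L_b\le2^{nR_b}$ and
$R\le I(U,X;Y_1)+\Lambda$. Only these messages contribute to $\calL_d$, and by
(b) each contributes at most $2^{n(H(V|U,X,Y_1)+2\eps)}$ pairs. Since
$N_0\ge2^{nC_0}/2$, part 2 of the lemma gives
\[
P(\calE_4)\le\frac{\bbE|\calL_d|}{N_0N}
\le\frac{2\cdot2^{n(C_0+C_{CF}+H(V|S)-4\eps)}}{N_0N}\le4\cdot2^{-n\eps}.
\]

These bounds do not depend on $(a,b)$. Hence some choice of the words and
numbers gives a deterministic code of rate at least $R-20\eps$ whose average
error probability tends to zero. Letting $\eps\to0$ proves the theorem.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:slope}}\label{app:slope}

All functions are defined on the support of $p(s,v)$. Expectations and
information measures refer to $p$ unless marked otherwise. Let $A_1=(U,Y_1)$ and
$A_2=(U,Y_r)$, and for $i=1,2$ put
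\[
\phi_i=\log\frac{p(V|U,X,Y_1)}{p(V|A_i)},\qquad
\psi_i=\phi_i-\bbE[\phi_i|S].
\]

\emph{The direction:} If $\lambda\psi_1+(1-\lambda)\psi_2=0$, then
$\lambda\phi_1+(1-\lambda)\phi_2$ equals a function $g(S)$, and \eqref{factor}
holds with $\gamma=2^{-g}$. So the segment from $\psi_1$ to $\psi_2$ in $L^2(p)$
misses the origin. Let $h$ be its point nearest the origin, and let
$\sigma=\sqrt{\bbE[h^2]}>0$. Then $\bbE[h|S]=0$, and minimality gives
$\bbE[h(\psi_i-h)]\ge0$. Therefore
\begin{equation}\label{corr}
\bbE[h\phi_i]=\bbE[h\psi_i]\ge\sigma^2,\qquad i=1,2.
\end{equation}

\emph{The perturbation:} Set $\alpha=\sqrt{C_{CF}\ln2}/\sigma$ and
$q(s,v)=p(s,v)(1+\alpha h(s,v))$. For small $C_{CF}$, this is a distribution
with the same support and the same $S$-marginal as $p$. Since $\ln(1+t)\le t$,
\[
D(q\|p)=\bbE_q\log(1+\alpha h)\le\frac{\alpha\,\bbE_q[h]}{\ln2}
=\frac{\alpha^2\sigma^2}{\ln2}=C_{CF}.
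\]
For a sub-tuple $A$ of $S$, let $d_A=D(q_{A,V}\|p_{A,V})$. Data processing gives
$0\le d_A\le C_{CF}$. As $q_A=p_A$,
\begin{equation}\label{ident}
H_q(V|A)=-\bbE_q\log p(V|A)-d_A=H(V|A)-\alpha\,\bbE[h\log p(V|A)]-d_A.
\end{equation}
Because $p(V|S)=p(V|A_2)$, this identity gives
$I_q(X,Y_1;V|U,Y_r)=d_S-d_{A_2}\le C_{CF}$. Thus $q$ satisfies \eqref{c3}.

By \eqref{corr} and \eqref{ident}, passing from $p$ to $q$ raises each of the
two differences $H(V|A_i)-H(V|U,X,Y_1)$ by at least
\[
\eta=\alpha\sigma^2-C_{CF}=\sigma\sqrt{C_{CF}\ln2}-C_{CF}.
\]
These differences are $I(X;Y_1,V|U)-I(X;Y_1|U)$ and $I(V;X,Y_1|U)-I(Y_r;V|U)$.
Terms without $V$ are unchanged. So $R+\eta$ satisfies \eqref{c1}--\eqref{c2}
under $q$, provided that $\eta$ is at most
\[
I(X;Y_1,Y_r|U)-I(X;Y_1,V|U)=I(X;Y_r|U,Y_1,V).
\]
This last quantity is positive. If it were zero, we would have
$p(x|u,y_1,v)=p(x|u,y_1,y_r,v)=p(x|u,y_1,y_r)$ on the support. Then
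$\phi_1=\log[p(X|U,Y_1,V)/p(X|U,Y_1)]$ would be a function of $S$, giving
$\psi_1=0$, which we have excluded. The proviso therefore holds for all small
$C_{CF}$, and Theorem~\ref{thm:ach} yields \eqref{sqrt}.
\hfill\IEEEQED

\end{document}
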